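\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,enumerate}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dif}{\,\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Norms generated by independent random variables]{On the Norms generated by independent Random variables and the Embedding of symmetric spaces into $L_1$}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Given a $1$-unconditional norm on $\R^n$, let $\gamma$ be the best constant such that
\[
\E\|U\|\leq\gamma\max\|V\|
\]
whenever the finitely valued random vectors $U$ and $V$ have the same one-dimensional marginals. We prove that $\gamma$ is, up to a factor $2$, the best constant of equivalence to a Musielak-Orlicz norm. If the norm is $p$-concave with constant one, $1<p\leq\infty$, then $\gamma$ is also, up to absolute constants, the best constant of equivalence to a norm $\E\|(x_iX_i)_{i=1}^n\|_p$ with independent $X_i$. We deduce that every symmetric norm on $\R^n$ is $C\log n/\log\log n$-equivalent to an Orlicz norm and, if it is $2$-concave with constant one, embeds into $L_1$ with distortion $C\sqrt{\log n/\log\log n}$. Both orders are optimal. We also show that a Banach function space with the Fatou property is a Musielak-Orlicz space, up to an equivalent norm, if and only if the finite-dimensional sublattices of the space and of its K\"othe dual are uniformly lattice isomorphic to sublattices of $\ell_1(c_0)$.
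\end{abstract}

\maketitle

\section{Introduction}

Kwapie\'n and Sch\"utt \cite{KS1,KS2} discovered that certain averages over permutations are equivalent to Orlicz norms. This led them to a description of the symmetric sublattices of $\ell_1(c_0)$ and of the finite-dimensional symmetric subspaces of $L_1$. Gordon, Litvak, Sch\"utt and Werner \cite{GLSW} found the probabilistic counterpart, namely that expressions such as
\begin{equation}\label{eq:generated}
\E\|(x_iX_i)_{i=1}^n\|_p
\end{equation}
with iid random variables $X_i$ are equivalent to Orlicz norms. Alonso-Guti\'errez, Christensen, Passenbrunner and Prochno \cite{ACPP} went in the opposite direction. For Orlicz and Musielak-Orlicz functions satisfying a differential inequality, they wrote down distributions for which \eqref{eq:generated} reproduces the norm. The case $p=2$ yields embeddings into $L_1$, as in the work of Bretagnolle and Dacunha-Castelle \cite{BDC}, Sch\"utt \cite{S} and Prochno \cite{P}. Later developments are surveyed in \cite{A}.

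These converse results start from an Orlicz function. A normed space, however, does not usually come with one. How can one tell from the norm itself whether independent random variables generate it? And if they do not, how close can they get?

The second question is of particular interest for symmetric spaces. The symmetric subspaces of $L_1$ are the averages of $2$-concave Orlicz spaces \cite{KS1}, and there are symmetric spaces of cotype $2$ which are not of this form \cite{S2}. One would therefore like to know how far an $n$-dimensional symmetric space of cotype $2$ can be from the subspaces of $L_1$. Without symmetry the distance can be of order $n^{1/4}$, as is the case for $\ell_2^m(\ell_1^m)$ with $n=m^2$ (see \cite{KS2,NS}).

We answer both questions by means of one invariant. Let $E=(\R^n,\|\cdot\|)$ have a $1$-unconditional norm. We denote by $\gamma(E)$ the least constant such that
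\begin{equation}\label{eq:gamma}
\E\|U\|\leq\gamma(E)\max\|V\|
\end{equation}
for all finitely valued random vectors $U,V$ with $U_i\stackrel{\mathcal D}{=}V_i$ for every $i$. In combinatorial terms, take a matrix whose rows lie in the unit ball and permute the entries within each column in any way. Then the average norm of the new rows is at most $\gamma(E)$.

Two norms on $\R^n$ are \emph{$D$-equivalent} if their quotient takes its values in an interval $[c,cD]$. We write $\delta(E)$, $\iota_p(E)$ and $\rho_p(E)$ for the infimum of all $D$ such that the norm of $E$ is $D$-equivalent, respectively,
\begin{itemize}
\item to a Musielak-Orlicz norm,
\item to a norm \eqref{eq:generated} with independent integrable $X_1,\dots,X_n$,
\item to a norm \eqref{eq:generated} with arbitrary integrable $X_1,\dots,X_n$.
\end{itemize}
Thus $\rho_\infty(E)$ is the lattice distance from $E$ to the sublattices of $\ell_1(c_0)$. By Khintchine's inequality, $\rho_2(E)$ is, up to an absolute constant, the distance to the subspaces of $L_1$. Throughout, $p$-concavity of a norm is meant with constant one, and for $p=\infty$ it is no restriction. Our first result is the characterization.

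\begin{thm}\label{main}
Let $E$ be $\R^n$ with a $1$-unconditional norm. Then, with positive absolute constants $c$ and $C$, the following hold.
\begin{enumerate}[(i)]
\item $\frac12\gamma(E)\leq\delta(E)\leq\gamma(E)$.
\item If $1<p\leq\infty$ and $E$ is $p$-concave, then $c\,\gamma(E)\leq\iota_p(E)\leq C\gamma(E)$.
\item $c\max\{\rho_\infty(E),\rho_\infty(E^*)\}\leq\gamma(E)\leq4\rho_\infty(E)\rho_\infty(E^*)$.
\end{enumerate}
\end{thm}

Every norm \eqref{eq:generated} is $p$-concave, so a concavity assumption is needed in (ii). Part (iii) says that if a norm and its dual are both equivalent to expected maxima, with any dependence among the variables, then the variables may be taken independent. This is an analogue for Musielak-Orlicz spaces of the characterizations of Hilbert space due to Grothendieck (both $E$ and $E^*$ embed into $L_1$, see \cite{LP}) and Kwapie\'n \cite{K}. In Theorem \ref{thm:general} we extend (i) and (iii) to all Banach function spaces with the Fatou property.

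Theorem \ref{main} allows us to estimate the distance to the Orlicz norms without having to guess an Orlicz function. This gives our second result. For $n\geq3$ put
\[
\Lambda_n=\frac{\log n}{\log\log n}.
\]

\begin{thm}\label{main2}
Let $n\geq3$ and let $E$ be $\R^n$ with a $1$-symmetric norm. Then, with an absolute constant $C$, the following hold.
\begin{enumerate}[(i)]
\item The norm of $E$ is $C\Lambda_n$-equivalent to an Orlicz norm.
\item If $1<p\leq\infty$ and $E$ is $p$-concave, then its norm is $C\Lambda_n^{1-1/p}$-equivalent to a norm \eqref{eq:generated} with iid $X_1,\dots,X_n$.
\item If $E$ is $2$-concave, then it is $C\sqrt{\Lambda_n}$-isomorphic to a subspace of $L_1$.
\end{enumerate}
For all $n$ and $p$ these estimates are optimal up to the value of $C$. In (ii) this is so even if arbitrary dependent random variables are admitted.
\end{thm}

It follows that the order $\sqrt{\log n/\log\log n}$ is sharp for symmetric spaces with a bounded cotype $2$ constant. It also follows that, in the worst case, no embedding into $L_1$ does better than the one by iid random variables.

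We now indicate the closest earlier results known to us. For rearrangement invariant spaces on $[0,1]$, Montgomery-Smith and Semenov \cite{MSS} described Orlicz spaces through the behaviour of the norm under mixtures of distributions (see also \cite{ASW}). This is a predecessor of Theorem \ref{main}(i) in the presence of symmetry. The dual balls of the norms $\E\max_i|x_iX_i|$ are studied in \cite{Mo} under the name of max-zonoids. Concerning Theorem \ref{main2}(i), a bound of order $\log n$ is easy to obtain by splitting a vector into dyadic pieces. Patton, Russo and Singla \cite{PRS} showed that $\log n$ is the right order, up to $\log\log n$ factors, for the approximation of symmetric norms by submodular norms. Kesselheim, Molinaro and Singla \cite[Lemma 2.21]{KMS} showed that approximation by Orlicz norms within $(\log n)^{1-\varepsilon}$ is impossible in general. Our lower bounds come from placing the Kwapie\'n-Sch\"utt obstruction $\ell_p^m(\ell_1^m)$ inside a symmetric space. The main point of Theorem \ref{main2} is the matching upper bound.

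\section{Preliminaries and Notation}

By a \emph{lattice} we mean, until Section \ref{sec:general}, a space $E=(\R^n,\|\cdot\|)$ whose norm is invariant under changes of signs. It is \emph{symmetric} if the norm is also invariant under permutations. We write $\|\cdot\|_*$ for the norm of $E^*$, $B_E$ for the unit ball and $B_E^+=B_E\cap\R^n_+$. Two spaces are \emph{$D$-isomorphic} if there is an isomorphism $T$ between them with $\|T\|\|T^{-1}\|\leq D$. The symbols $\lesssim$ and $\gtrsim$ stand for inequalities up to absolute constants.

A \emph{Young function} is a convex, left-continuous function $M:[0,\infty)\to[0,\infty]$ with $M(0)=0$ which is neither identically $0$ nor identically $\infty$ on $(0,\infty)$. It is an \emph{Orlicz function} if $0<M(t)<\infty$ for all $t>0$. Young functions $\mathbb M=(M_1,\dots,M_n)$ define the \emph{Musielak-Orlicz norm}
\[
\|x\|_{\mathbb M}=\inf\Big\{\lambda>0:\sum_{i=1}^nM_i(|x_i|/\lambda)\leq1\Big\},
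\]
whose unit ball is $\{x:\sum_iM_i(|x_i|)\leq1\}$. If all $M_i$ are the same Orlicz function, it is an \emph{Orlicz norm}. By convexity,
\begin{equation}\label{eq:modular}
\|x\|_{\mathbb M}\leq1+\sum_{i=1}^nM_i(|x_i|).
\end{equation}

We always have $1<p\leq\infty$, and $q\in[1,\infty)$ is the conjugate exponent. A lattice is \emph{$p$-concave} if
\[
\Big(\sum_k\|x^k\|^p\Big)^{1/p}\leq\Big\|\Big(\sum_k|x^k|^p\Big)^{1/p}\Big\|
\]
for all finite families of vectors, and \emph{$p$-convex} if the reverse inequality holds. A lattice $E$ is $p$-concave if and only if $E^*$ is $q$-convex, that is, if and only if
\begin{equation}\label{eq:G}
\|u\|_G=\big\||u|^{1/q}\big\|_*^q
\end{equation}
defines a lattice $G$. Every lattice $G$ arises in this way from a $p$-concave lattice $E$, and $G$ is symmetric exactly when $E$ is. These facts can be found in \cite[Section 1.d]{LT}.

A random vector is \emph{simple} if it takes finitely many values. If $\xi,\eta$ are simple and $f(\xi)\stackrel{\mathcal D}{=}g(\eta)$, then $\xi$ and $\eta$ can be realized on one probability space so that $f(\xi)=g(\eta)$. We refer to this as \emph{gluing}. Probability spaces are taken non-atomic. The decreasing rearrangement of the absolute value of a vector or a function is marked by a star. We use the Hardy-Littlewood inequality $\int fg\leq\int f^*g^*$, and Khintchine's inequality in the form
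\[
2^{-1/2}\|a\|_2\leq\Big(\E\Big|\sum_i\varepsilon_ia_i\Big|^r\Big)^{1/r}\leq\|a\|_2,\qquad1\leq r\leq2,
\]
where the $\varepsilon_i$ are independent random signs. In Section \ref{sec:general} we need one more tool.

\begin{lemma}[{\cite[Lemma A1.1]{DS}}]\label{lem:DS}
Let $(f_k)$ be a sequence of measurable functions on a probability space with values in $[0,\infty)$. Then there are $\tilde f_k\in\operatorname{conv}\{f_k,f_{k+1},\dots\}$ which converge almost everywhere to a function with values in $[0,\infty]$.
\end{lemma}

\section{A Representation Result}

Here we prove Theorem \ref{main}(i). We first put $\gamma(E)$ into a form in which $E$ and $E^*$ play the same role.

A \emph{coupled system} for $E$ consists of $n$ independent pairs $(V^i,Z^i)$ of simple random vectors such that $V^1,\dots,V^n$ have a common distribution on $B_E^+$ and $Z^1,\dots,Z^n$ have a common distribution on $B_{E^*}^+$. The joint distribution of $V^i$ and $Z^i$ is arbitrary and may depend on $i$. The \emph{value} of the system is
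\[
\sum_{i=1}^n\E\,V_i^iZ_i^i.
\]

\begin{lemma}\label{lem:system}
The constant $\gamma(E)$ is the supremum of the values of all coupled systems for $E$. In particular, $\gamma(E)=\gamma(E^*)$.
\end{lemma}

\begin{proof}
Given a coupled system, let $Z\stackrel{\mathcal D}{=}Z^1$. Conditionally on $Z=z$, choose $U_i$ according to the distribution of $V_i^i$ given $Z^i=z$. Then $(U_i,Z)\stackrel{\mathcal D}{=}(V^i_i,Z^i)$. Hence $U$ has the same marginals as $V^1$, and the value equals $\E\langle U,Z\rangle\leq\E\|U\|\leq\gamma(E)$.

Conversely, let $U,V$ be simple with the same marginals and $\|V\|\leq1$. Taking absolute values, we may assume $U,V\geq0$. Choose $Z\in B_{E^*}^+$, as a function of $U$, with $\langle U,Z\rangle=\|U\|$. For each $i$, glue $V$ and $(U,Z)$ so that $V_i=U_i$, and call the resulting copies of $V$ and $Z$ the pair $(V^i,Z^i)$. Taking these pairs independent, we get a coupled system of value $\E\|U\|$.
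\end{proof}

The next proof is a variant of Kantorovich duality in which the marginal distributions are also optimized. The Orlicz functions appear as the potentials.

\begin{proposition}\label{prop:rep}
Let $E$ be a lattice and $D>\gamma(E)$. Then there are Orlicz functions $M_1,\dots,M_n$ such that, for all $x\in\R^n$,
\[
\|x\|_{\mathbb M}\leq\|x\|\leq D\|x\|_{\mathbb M}.
\]
If $E$ is symmetric, we can take $M_1=\dots=M_n$.
\end{proposition}

\begin{proof}
Write $\gamma=\gamma(E)$. Let $A\subseteq B_E^+$ and $B\subseteq B_{E^*}^+$ be finite and non-empty, and let $A_i,B_i$ be the sets of their $i$-th coordinates. Consider the linear program of maximizing
\begin{equation}\label{eq:LP}
\sum_{i=1}^n\sum_{s\in A_i,\,t\in B_i}st\,\pi_i(s,t)
\end{equation}
over all non-negative measures $\pi_i$ on $A_i\times B_i$, $\nu$ on $A$ and $\nu'$ on $B$ with $\nu(A)\leq1$, $\nu'(B)\leq1$ and
\[
\sum_t\pi_i(s,t)\leq\nu\{x:x_i=s\},\qquad\sum_s\pi_i(s,t)\leq\nu'\{y:y_i=t\}.
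\]
By increasing first $\nu,\nu'$ and then the $\pi_i$, we can turn all these constraints into equalities without decreasing \eqref{eq:LP}. Gluing then gives a coupled system in which $(V_i^i,Z_i^i)$ has distribution $\pi_i$. So the maximum is at most $\gamma$, by Lemma \ref{lem:system}.

By linear programming duality, there are numbers $a,b\geq0$ and functions $f_i:A_i\to[0,\infty)$, $g_i:B_i\to[0,\infty)$ such that
\begin{equation}\label{eq:dual}
\begin{gathered}
a+b\leq\gamma,\qquad st\leq f_i(s)+g_i(t)\quad(s\in A_i,\ t\in B_i),\\
\sum_if_i(x_i)\leq a\quad(x\in A),\qquad\sum_ig_i(y_i)\leq b\quad(y\in B).
\end{gathered}
\end{equation}
All these quantities lie in $[0,\gamma]$. We extend $f_i,g_i$ by zero to $[0,\infty)$ and regard $(a,b,(f_i),(g_i))$ as a point in a product of copies of $[0,\gamma]$. In this compact space, \eqref{eq:dual} defines a non-empty closed set, which decreases when $A$ and $B$ increase. Hence there is a solution of \eqref{eq:dual} for $A=B_E^+$ and $B=B_{E^*}^+$, and we work with these sets from now on. If $E$ is symmetric, averaging the solution over all permutations of the indices makes $f_i$ and $g_i$ independent of $i$.

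Define
\[
N_i(s)=\sup_{t\in B_i}\big(st-g_i(t)\big)_+,\qquad s\geq0.
\]
This function is convex and vanishes at $0$. It is finite since $B_i$ is bounded, and $N_i\leq f_i$ on $A_i$. Therefore,
\[
\sum_iN_i(|x_i|)\leq a\quad(x\in B_E),\qquad\|x\|\leq b+\sum_iN_i(|x_i|)\quad(x\in\R^n).
\]
Put $\varepsilon=D-\gamma$, choose $\eta>0$ with $\eta\|x\|_1\leq\varepsilon$ on $B_E$, and let $M_i(s)=(N_i(s)+\eta s)/(a+\varepsilon)$. Then $\|x\|\leq1$ implies $\sum_iM_i(|x_i|)\leq1$, which in turn implies $\|x\|\leq a+b+\varepsilon\leq D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Proposition \ref{prop:rep} gives $\delta(E)\leq\gamma(E)$. If $\|V\|_{\mathbb M}\leq1$ and $U$ has the same marginals as $V$, then \eqref{eq:modular} yields
\[
\E\|U\|_{\mathbb M}\leq1+\sum_i\E M_i(|U_i|)=1+\E\sum_iM_i(|V_i|)\leq2.
\]
So $\gamma\leq2$ for every Musielak-Orlicz norm. Passing to a $D$-equivalent norm changes $\gamma$ by a factor of at most $D$, whence $\gamma(E)\leq2\delta(E)$.
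\end{proof}

\section{The case of the $\ell_\infty$-norm}

We turn to the upper estimate in Theorem \ref{main}(iii). Suppose that we assemble a vector by taking its coordinates from independent copies of a random point of a unit ball. In general the result lies far outside the ball. If the ball is dual to an expected maximum, we can return to it by dividing each coordinate by a factor of conditional mean at most $2$. The normalization used for this is in the spirit of the contention resolution schemes of combinatorial optimization \cite{CVZ}. We allow blocks of coordinates, since this is needed in Section \ref{sec:general}.

\begin{lemma}\label{lem:R}
Let $X$ be an integrable random vector in $\R_+^N$ and
\[
K=\big\{y\in\R^N_+:\langle x,y\rangle\leq\E\max_kx_kX_k\text{ for all }x\in\R_+^N\big\}.
\]
Let $I_1,\dots,I_n$ be a partition of $\{1,\dots,N\}$, and let $Z^1,\dots,Z^n$ be independent copies of a simple random vector in $K$. Then there are functions $R_1,\dots,R_N$ of $(Z^1,\dots,Z^n)$ with values in $[1,n]$ such that
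\begin{enumerate}[(i)]
\item $\E(R_k\,|\,Z^i)\leq2$ for $k\in I_i$,
\item the vector with coordinates $Z_k^i/R_k$, $k\in I_i$, $1\leq i\leq n$, lies in $K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be defined on a separate probability space $(S,\sigma)$. We claim that $K$ equals
\[
K_0=\Big\{\Big(\int X_k\alpha_k\dif\sigma\Big)_{k=1}^N:\alpha_k\geq0,\ \sum_k\alpha_k\leq1\text{ on }S\Big\}.
\]
The set $K_0$ is convex, and it is compact by weak$^*$ compactness in $L_\infty(\sigma)$. Its support function at $x\in\R^N$ is $\int\max_k(x_k)_+X_k\dif\sigma$. Thus $K_0\subseteq K$, and the separation theorem gives $K\subseteq K_0$.

For each value $z$ of $Z^1$ fix functions $\alpha_k(z)$ on $S$ which represent it in this way, and put
\[
a_i=\sum_{k\in I_i}\alpha_k(Z^i),\qquad b_i=1+\sum_{j\neq i}a_j.
\]
Fix a point of $S$. Since $0\leq a_i\leq1$, we have $1\leq b_i\leq n$ and $b_i\geq\sum_ja_j$. Since the $Z^j$ have the same distribution, $\sum_j\E a_j=\E\sum_k\alpha_k(Z^1)\leq1$. So $\E b_i\leq2$, and $b_i$ is independent of $Z^i$. For $k\in I_i$ define
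\[
R_k=\frac1{Z_k^i}\int X_k\alpha_k(Z^i)\,b_i\dif\sigma,
\]
with $R_k=1$ if $Z_k^i=0$. This is an average of $b_i$ with weights depending only on $Z^i$. Hence $1\leq R_k\leq n$ and (i) holds. By the Cauchy-Schwarz inequality,
\[
\frac{Z_k^i}{R_k}\leq\int X_k\frac{\alpha_k(Z^i)}{b_i}\dif\sigma.
\]
As $\sum_i\sum_{k\in I_i}\alpha_k(Z^i)/b_i=\sum_ia_i/b_i\leq1$, the right-hand sides form a vector of $K$. This gives (ii).
\end{proof}

\begin{proposition}\label{prop:dual}
Every lattice $E$ satisfies $\gamma(E)\leq4\rho_\infty(E)\rho_\infty(E^*)$.
\end{proposition}

\begin{proof}
Let $D>\rho_\infty(E)$ and $D'>\rho_\infty(E^*)$, and let $(V^i,Z^i)_{i=1}^n$ be a coupled system. Choose $X\geq0$ with $\|x\|\leq\E\max_i|x_iX_i|\leq D\|x\|$. The corresponding set $K$ satisfies $B_{E^*}^+\subseteq K\subseteq DB_{E^*}^+$. Lemma \ref{lem:R} with $I_i=\{i\}$ gives functions $R_i$ of $(Z^1,\dots,Z^n)$ with $\|(Z_i^i/R_i)_{i=1}^n\|_*\leq D$. In the same way we get functions $R_i'$ of $(V^1,\dots,V^n)$ with $\|(V_i^i/R'_i)_{i=1}^n\|\leq D'$.

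Since the pairs are independent,
\[
\E(R_i\,|\,V^i,Z^i)=\E(R_i\,|\,Z^i)\leq2,\qquad\E(R'_i\,|\,V^i,Z^i)=\E(R'_i\,|\,V^i)\leq2.
\]
The function $(u,v)\mapsto1/(uv)$ is convex on $(0,\infty)^2$. So Jensen's inequality, applied conditionally on $(V^i,Z^i)$, gives
\[
DD'\geq\E\sum_{i=1}^n\frac{V_i^iZ_i^i}{R_iR_i'}\geq\frac14\sum_{i=1}^n\E\,V_i^iZ_i^i.
\]
It remains to apply Lemma \ref{lem:system}.
\end{proof}

\begin{rmk}
The product in Proposition \ref{prop:dual} is of the right order. Let $E=\ell_1^k(\ell_\infty^{kl}(\ell_1^l))$, with coordinates indexed by triples $(a,b,c)$. Replacing $\ell_1^l$ by $\ell_\infty^l$ shows $\rho_\infty(E)\leq l$. Replacing the outer $\ell_\infty^k$ of $E^*$ by $\ell_1^k$ shows $\rho_\infty(E^*)\leq k$. Choose a triple $(a_0,b_0,c_0)$ uniformly at random, and let $V$ and $U$ be the indicators of $\{a=a_0,\,c=c_0\}$ and $\{b=b_0\}$. They have the same marginals, $\|V\|=1$ and $\|U\|=kl$. Hence $\gamma(E)\geq kl$.
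\end{rmk}

\section{The case of $\ell_p$-norms}

We now construct the random variables. For a given Orlicz function, constructions of this kind are contained in \cite{BDC,S,P,ACPP}. We need one which requires no smoothness and whose constants do not depend on $p$, so we give the details. The first lemma is a form of a well-known estimate (cf.\ \cite{KS2}).

\begin{lemma}\label{lem:H}
Let $X_1,\dots,X_n\geq0$ be independent and integrable, and put
\[
H(x)=\sup\Big\{\sum_i|x_i|\,\E X_i\alpha_i:0\leq\alpha_i\leq1,\ \sum_i\E\alpha_i^q\leq1\Big\},
\]
where the supremum is taken over random variables $\alpha_i$. Then, for all $x\in\R^n$,
\[
\E\|(x_iX_i)_{i=1}^n\|_p\leq H(x)\leq2^{1/q}\,\E\|(x_iX_i)_{i=1}^n\|_p.
\]
\end{lemma}

\begin{proof}
For the first inequality, choose $(\alpha_i)$ pointwise as a norming vector in the unit ball of $\ell_q^n$. For the second, we may replace $\alpha_i$ by $\E(\alpha_i\,|\,X_i)$, so that the pairs $(X_i,\alpha_i)$ are independent. The variables
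\[
\tilde\alpha_i=\alpha_i\Big(1+\sum_{j\neq i}\alpha_j^q\Big)^{-1/q}
\]
satisfy $\sum_i\tilde\alpha_i^q\leq1$ pointwise. By independence and Jensen's inequality, $\E X_i\tilde\alpha_i\geq2^{-1/q}\E X_i\alpha_i$. H\"older's inequality finishes the proof.
\end{proof}

\begin{proposition}\label{prop:generate}
Let $E$ be a $p$-concave lattice, let $G$ be given by \eqref{eq:G}, and let $D>\gamma(G)$. Then there are independent simple random variables $X_1,\dots,X_n\geq0$ such that, for all $x\in\R^n$,
\[
\tfrac18\|x\|\leq\E\|(x_iX_i)_{i=1}^n\|_p\leq10D^{1/q}\|x\|.
\]
If $E$ is symmetric, they can be taken identically distributed.
\end{proposition}

\begin{proof}
Apply Proposition \ref{prop:rep} to $G$ to get Orlicz functions $M_i$, all equal in the symmetric case. Put
\[
\varphi_i(t)=\big(M_i^{-1}(t^q)\big)^{1/q},\qquad P(x)=\sup\Big\{\sum_i|x_i|\varphi_i(t_i):t\in\R^n_+,\ \|t\|_q\leq1\Big\}.
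\]
The vectors $y=(\varphi_i(t_i))_i$ occurring here are exactly those $y\geq0$ with $\sum_iM_i(y_i^q)\leq1$. This set contains $B_{E^*}^+$ and is contained in $D^{1/q}B_{E^*}^+$. Therefore,
\begin{equation}\label{eq:P}
\|x\|\leq P(x)\leq D^{1/q}\|x\|.
\end{equation}

Since $M_i^{-1}$ is concave and increasing, $\varphi_i$ is increasing and $\varphi_i(t)/t$ is non-increasing. Let $S_i$ be the finite set which Lemma \ref{lem:discrete} provides for $\varphi_i$ on $[1/n,1]$. With independent $\omega_1,\dots,\omega_n$, uniformly distributed on $[0,1]$, define
\[
X_i=\sum_{s\in S_i}\varphi_i(s)\,s^{-q}\,\one_{\{\omega_i\leq s^q\}}.
\]
Let $h_i(t)$ be the supremum of $\E X_i\alpha$ over all $0\leq\alpha\leq1$ with $\E\alpha^q\leq t^q$. For such $\alpha$, H\"older's inequality gives
\[
s^{-q}\,\E\big(\alpha\one_{\{\omega_i\leq s^q\}}\big)\leq\min(1,t/s),
\]
with equality for $\alpha=\min(1,t/s)\one_{\{\omega_i\leq s^q\}}$. So $h_i(t)$ lies between the maximum and the sum of the numbers $\varphi_i(s)\min(1,t/s)$, $s\in S_i$. By Lemma \ref{lem:discrete},
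\[
\tfrac12\varphi_i\leq h_i\leq5\varphi_i\quad\text{on }[1/n,1].
\]

The function $H$ of Lemma \ref{lem:H} is obtained from $P$ by replacing $\varphi_i$ with $h_i$. Both $\varphi_i$ and $h_i$ are non-decreasing and lose at most a factor $2$ when the argument is halved. If $t\geq0$ and $\|t\|_q\leq1$, then $t_i'=\max(t_i,1/n)$ satisfies $\|t'/2\|_q\leq1$, and
\[
\varphi_i(t_i)\leq2h_i(t_i')\leq4h_i(t_i'/2),\qquad h_i(t_i)\leq5\varphi_i(t_i')\leq10\varphi_i(t_i'/2).
\]
Thus $P/4\leq H\leq10P$. Together with \eqref{eq:P} and Lemma \ref{lem:H}, this proves the assertion.
\end{proof}

\begin{lemma}\label{lem:G}
If $E$ is $p$-concave and $G$ is given by \eqref{eq:G}, then $\gamma(G)\leq3\gamma(E)^q$.
\end{lemma}

\begin{proof}
Let $D>\gamma(E)=\gamma(E^*)$. Choose Orlicz functions with $\|y\|_{\mathbb M}\leq\|y\|_*\leq D\|y\|_{\mathbb M}$, and put $\psi_i(u)=M_i(|u|^{1/q})$. Then $\|u\|_G\leq1$ implies $\sum_i\psi_i(u_i)\leq1$, which implies $\|u\|_G\leq D^q$.

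Let $\|V\|_G\leq1$ and let $U$ have the same marginals as $V$. Then $\psi_i(U_i)\leq1$ for all $i$, and $W=\sum_i\psi_i(U_i)$ has mean at most $1$. For a fixed value of $U$, partition the indices into as few groups as possible so that the sum of the $\psi_i(U_i)$ over each group is at most $1$. At most one group has a sum $\leq1/2$, so there are at most $2W+1$ groups. The triangle inequality gives $\|U\|_G\leq(2W+1)D^q$, and hence $\E\|U\|_G\leq3D^q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii) and (iii)]
Proposition \ref{prop:generate} and Lemma \ref{lem:G} give $\iota_p(E)\leq240\gamma(E)$.

For the converse, let $X_i\geq0$ be independent, integrable and non-zero. Put
\[
N_i(y)=\min\{\E\alpha^q:0\leq\alpha\leq1,\ \E X_i\alpha\geq y\},
\]
with $\min\emptyset=\infty$. This function is convex. By weak$^*$ compactness, the minimum is attained and $N_i$ is lower semicontinuous. So $N_i$ is a Young function, and $H$ is the dual of the Musielak-Orlicz norm given by $N_1,\dots,N_n$. By part (i) and Lemma \ref{lem:system}, the norm $H$ has $\gamma\leq2$. Lemma \ref{lem:H} now shows that
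\begin{equation}\label{eq:necessary}
\gamma(E)\leq4\iota_p(E)
\end{equation}
for every lattice $E$. This proves (ii).

The upper estimate in (iii) is Proposition \ref{prop:dual}. The lower one follows from $\rho_\infty\leq\iota_\infty$, part (ii) and $\gamma(E)=\gamma(E^*)$.
\end{proof}

\section{Symmetric spaces and subspaces of $L_1$}

In view of the previous sections, the upper bounds in Theorem \ref{main2} reduce to an estimate of $\gamma$. We compare the order statistics of the vectors of a coupled system with their means. The part which does not exceed the means by much is handled by convexity. The remaining part lives on a small set, and this allows us to treat many dyadic scales at once.

\begin{proposition}\label{prop:upper}
Let $E$ be an $n$-dimensional symmetric lattice. Then, for every integer $m\geq2$,
\[
\gamma(E)\leq m^2+4+4\,\frac{\log n}{\log m}.
\]
In particular, $\gamma(E)\lesssim\Lambda_n$ for $n\geq3$.
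\end{proposition}

\begin{proof}
Let $(V^i,Z^i)_{i=1}^n$ be a coupled system on $(\Omega,\Pro)$, and write $V=V^1$, $Z=Z^1$. Let $v=\E V^*$ and $z=\E Z^*$, where the star refers to the rearrangement of the $n$ coordinates. These vectors are non-increasing. By symmetry and convexity, $v\in B_E$ and $z\in B_{E^*}$.

We rank the coordinates of a vector by decreasing size, breaking ties by the index. Split each value $x$ of $V$ as $x=x'+x''$, where the coordinate of rank $r$ goes to $x''$ if $x_r^*>mv_r$, and to $x'$ otherwise. Split the values of $Z$ in the same way, using $z$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Pro(V_r^*>mv_r)\leq1/m,\qquad1\leq r\leq n.
\end{equation}

Equip $\Omega\times\{1,\dots,n\}$ with the product of $\Pro$ and the counting measure, and let $f(\omega,i)=V_i^i(\omega)$ and $g(\omega,i)=Z_i^i(\omega)$. The splittings of $V^i$ and $Z^i$ induce splittings $f=f'+f''$ and $g=g'+g''$. The value of the system is
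\begin{equation}\label{eq:split}
\int fg\leq\int f'g'+\int f''g+\int fg''.
\end{equation}
We estimate each term by the Hardy-Littlewood inequality. Since $V^i\stackrel{\mathcal D}{=}V$, the distributions of $f,f',f''$ do not change if every $V^i$ is replaced by $V$. The same holds for $g,g',g''$ and $Z$.

Sorting the coordinates for each $\omega$ preserves the measure. Hence $(f')^*(t)\leq mv_{\lceil t\rceil}$ and $(g')^*(t)\leq mz_{\lceil t\rceil}$ for $0<t<n$, and so
\begin{equation}\label{eq:bulk}
\int f'g'\leq m^2\langle v,z\rangle\leq m^2.
\end{equation}

For the second term, let $\lambda(k)=\|e_1+\dots+e_k\|$ and fix an integer $1\leq k\leq n$. For every set $I$ of indices, the triangle inequality gives
\[
\sum_{i\in I}Z_i\leq\|\one_I\|\leq\Big(1+\frac{|I|}k\Big)\lambda(k).
\]
We apply this to the sections of a subset of $\Omega\times\{1,\dots,n\}$ of measure $k$ and take expectations. This yields
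\begin{equation}\label{eq:g}
\int_0^kg^*(t)\dif t\leq2\lambda(k).
\end{equation}
Next, $V_r^*\leq1/\lambda(r)$, so only coordinates of rank less than $k$ can exceed $1/\lambda(k)$. By \eqref{eq:markov}, the set $\{f''>1/\lambda(k)\}$ has measure at most $(k-1)/m$, and $\{f''>0\}$ has measure at most $n/m$. Put $J_0=(0,1)$ and $J_j=[m^{j-1},m^j)$ for $j\geq1$. It follows that on $J_j$ we have
\[
(f'')^*\leq\frac1{\lambda(m^j)}\quad\text{if }m^j\leq n,\qquad(f'')^*=0\quad\text{if }m^j>n.
\]
By \eqref{eq:g} with $k=m^j$, each $J_j$ with $m^j\leq n$ contributes at most $2$ to $\int(f'')^*g^*$. Therefore,
\[
\int f''g\leq2\Big(1+\frac{\log n}{\log m}\Big).
\]
Exchanging $E$ and $E^*$ gives the same bound for $\int fg''$. The first assertion now follows from \eqref{eq:split}, \eqref{eq:bulk} and Lemma \ref{lem:system}. For the second, take $m=\lceil(\log n)^{1/4}\rceil$.
\end{proof}

The lower bound follows the argument of Kwapie\'n and Sch\"utt for $\ell_p^m(\ell_1^m)$ \cite{KS2}, applied to blocks of geometrically growing lengths.

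\begin{proposition}\label{prop:lower}
Let $1<p\leq\infty$, let $m\geq4$ be an integer and let $n\geq m^{m+2}$. Then there is an $n$-dimensional $p$-concave symmetric lattice $E$ with $\rho_p(E)\geq(m/12)^{1/q}$.
\end{proposition}

\begin{proof}
Let $E$ be the $p$-concave lattice which corresponds, by \eqref{eq:G}, to the norm
\[
\|u\|_G=\sum_{j=1}^m\frac{2^j}{m^j}\sum_{r=1}^{m^j}u_r^*.
\]
Choose disjoint sets $A_{jl}\subseteq\{1,\dots,n\}$, $1\leq j,l\leq m$, with $|A_{jl}|=m^j$, and put $u_{jl}=2^{j/q}m^{-j}\one_{A_{jl}}$. For every $y\in\R^n$,
\[
\langle u_{jl},y\rangle\leq\Big(\frac{2^j}{m^j}\sum_{r=1}^{m^j}(y_r^*)^q\Big)^{1/q}.
\]
So H\"older's inequality gives, for every choice of $l_1,\dots,l_m$,
\begin{equation}\label{eq:transversal}
\Big\|\sum_{j=1}^mu_{jl_j}\Big\|\leq m^{1/p}.
\end{equation}
The set $A_j=\bigcup_lA_{jl}$ has $m^{j+1}$ elements, and thus
\[
\|\one_{A_j}\|_*^q=\sum_{k=1}^m2^k\min(1,m^{j+1-k})\leq2^{j+2}+2^{j+1}\sum_{t\geq1}(2/m)^t\leq6\cdot2^j.
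\]
Since $\langle\sum_lu_{jl},\one_{A_j}\rangle=2^{j/q}m$, we obtain for every $j$
\begin{equation}\label{eq:row}
\Big\|\sum_{l=1}^mu_{jl}\Big\|\geq6^{-1/q}m.
\end{equation}

Now let $l_1,\dots,l_m$ be independent and uniformly distributed on $\{1,\dots,m\}$. For all numbers $c_{jl}\geq0$,
\begin{equation}\label{eq:KS}
\frac1m\sum_{j=1}^m\|(c_{jl})_{l=1}^m\|_p\leq2^{1/q}\,\E\|(c_{jl_j})_{j=1}^m\|_p.
\end{equation}
Indeed, for each $j$ let $(a_{jl})_l\geq0$ be a norming vector for $(c_{jl})_l$ in the unit ball of $\ell_q^m$. The variables $\alpha_j=a_{jl_j}$ are admissible in Lemma \ref{lem:H}, and $\sum_j\E\,c_{jl_j}\alpha_j$ is the left-hand side of \eqref{eq:KS}.

Suppose that $\|x\|\leq\E\|(x_iX_i)_{i=1}^n\|_p\leq D\|x\|$ for some random vector $X$. We apply \eqref{eq:KS} to $c_{jl}=\|((u_{jl})_iX_i)_{i=1}^n\|_p$ and integrate with respect to $X$. As the $u_{jl}$ are disjointly supported, \eqref{eq:row} and \eqref{eq:transversal} give $6^{-1/q}m\leq2^{1/q}Dm^{1/p}$. This means $D\geq(m/12)^{1/q}$.
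\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Part (i) follows from Propositions \ref{prop:upper} and \ref{prop:rep}. Part (ii) follows from Proposition \ref{prop:upper}, applied to $G$, and Proposition \ref{prop:generate}.

If $n\geq4^6$, the largest $m$ with $m^{m+2}\leq n$ satisfies $m\gtrsim\Lambda_n$. So Proposition \ref{prop:lower} gives a $p$-concave symmetric lattice with
\begin{equation}\label{eq:extremal}
\rho_p(E)\gtrsim\Lambda_n^{1-1/p}.
\end{equation}
For $3\leq n<4^6$ this is trivial, since $\rho_p\geq1$. Hence (ii) is optimal. So is (i), since $\delta(E)\gtrsim\rho_\infty(E)$ by Theorem \ref{main}. Part (iii) and its optimality are the case $r=1$ of the following corollary of (ii) and \eqref{eq:extremal}.
\end{proof}

\begin{cor}\label{cor:Lr}
Let $1\leq r<2$ and $n\geq3$. Every $n$-dimensional $r$-convex and $2$-concave symmetric lattice is $C\Lambda_n^{1/r-1/2}$-isomorphic to the span of $n$ iid symmetric random variables in $L_r$. For one of these lattices, every linear embedding $T$ into $L_r$ satisfies $\|T\|\|T^{-1}\|\geq c\Lambda_n^{1/r-1/2}$. Here $c,C$ are positive absolute constants.
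\end{cor}

\begin{proof}
Let $p=2/r$, so that $(1-1/p)/r=1/r-1/2$. The formula $\|x\|_E^r=\||x|^r\|_F$ is a one-to-one correspondence between the $r$-convex, $2$-concave symmetric lattices $E$ and the $p$-concave symmetric lattices $F$.

Take iid $X_i\geq0$ for $F$ as in Theorem \ref{main2}(ii), and independent random signs $\varepsilon_i$. By Khintchine's inequality, $\E|\sum_ix_i\varepsilon_iX_i^{1/r}|^r$ is within a factor $2$ of $\E\|(|x_i|^rX_i)_{i=1}^n\|_p$. This proves the first assertion.

Conversely, let $\|x\|_E\leq\|Tx\|_{L_r}\leq D\|x\|_E$. We raise this to the power $r$ and average over the signs of the $x_i$. With $X_i=|Te_i|^r$, Khintchine's inequality gives $\rho_p(F)\leq2D^r$. It remains to choose $F$ as in \eqref{eq:extremal}.
\end{proof}

\begin{rmk}
A symmetric lattice with cotype $2$ constant $K$ is $C(K)$-equivalent to a $2$-concave symmetric lattice \cite[1.f.16 and 1.d.8]{LT}. It therefore embeds into $L_1$ with distortion at most a constant depending on $K$ times $\sqrt{\Lambda_n}$. The extremal space is $2$-concave, so its cotype $2$ constant is at most $\sqrt2$.
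\end{rmk}

For a lattice which is already known to embed into $L_1$, the dual decides whether independent random variables suffice.

\begin{cor}
Let $E$ be a $2$-concave lattice which is $D$-isomorphic to a subspace of $L_1$. Then
\[
\rho_\infty(E^*)\lesssim\iota_2(E)\lesssim D\rho_\infty(E^*).
\]
\end{cor}

\begin{proof}
As above, $\rho_2(E)\leq2D$. By Theorem \ref{main}, $\|x\|_2$ is equivalent, with absolute constants, to $\E\max_i|x_iY_i|$ for some random vector $Y$. Passing from $X_i$ to $X_iY_i$ with $Y$ independent of $X$, as in \cite{ACPP}, we get $\rho_\infty(E)\lesssim\rho_2(E)$. Now apply Theorem \ref{main}(ii) and (iii).
\end{proof}

\section{The general result}\label{sec:general}

Let $(T,\mu)$ be a $\sigma$-finite measure space. A \emph{Banach function space with the Fatou property} is a Banach lattice $E$ which is an ideal of measurable functions, contains a strictly positive function, and has a unit ball closed under increasing almost everywhere limits of non-negative sequences. We put $\|x\|=\infty$ for measurable $x\notin E$. The K\"othe dual $E'$, normed by $\|y\|_{E'}=\sup_{x\in B_E}\int|xy|\dif\mu$, is a space of the same kind, and $E''=E$ isometrically \cite[Chapter 15]{Z}.

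A \emph{Musielak-Orlicz norm} is now one with unit ball $\{x:\int\Phi(\tau,|x(\tau)|)\dif\mu(\tau)\leq1\}$, where $\Phi$ is measurable in $\tau$ and $\Phi(\tau,\cdot)$ is a Young function for almost every $\tau$. The constant $\delta(E)$ is defined as before, with the norms compared on all measurable functions. We define $\gamma(E)$ and $\rho_\infty(E)$ as the suprema of $\gamma(F)$ and $\rho_\infty(F)$ over all sublattices $F$ spanned by finitely many disjoint non-negative functions.

\begin{thm}\label{thm:general}
Let $E$ be a Banach function space with the Fatou property. Then $\frac12\gamma(E)\leq\delta(E)\leq\gamma(E)$ and
\[
c\max\{\rho_\infty(E),\rho_\infty(E')\}\leq\delta(E)\leq4\rho_\infty(E)\rho_\infty(E'),
\]
where $c$ is a positive absolute constant. In particular, the following are equivalent:
\begin{enumerate}[(i)]
\item $E$ is a Musielak-Orlicz space, up to an equivalent norm.
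\item The finite-dimensional sublattices of $E$ satisfy \eqref{eq:gamma} with a common constant.
\item The finite-dimensional sublattices of $E$ and of $E'$ are uniformly lattice isomorphic to sublattices of $\ell_1(c_0)$.
\end{enumerate}
\end{thm}

\begin{proof}
Choose strictly positive $u\in E$ and $v\in E'$ with $\int uv\dif\mu=1$. Replacing $x$ by $x/u$ and $\mu$ by $uv\dif\mu$ changes none of the constants. So we may assume that $\mu$ is a probability measure and that $E$ and $E'$ contain the constant functions. All partitions below are finite and consist of sets of positive measure.

Consider a partition $T_1,\dots,T_n$ of $T$ and independent pairs $(V^i,Z^i)$, $1\leq i\leq n$, of random functions. We require that they take finitely many values, all of them non-negative and constant on each $T_j$. We also require that the $V^i$ have a common distribution on $B_E$ and the $Z^i$ a common distribution on $B_{E'}$. Let $\beta=\beta(E)$ be the supremum of
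\begin{equation}\label{eq:beta}
\sum_{i=1}^n\E\int_{T_i}V^iZ^i\dif\mu
\end{equation}
over all these systems. Clearly $\beta(E)=\beta(E')$.

\emph{Step 1: $\beta\leq\gamma(E)\leq2\delta(E)$.} If $z\in B_{E'}$, then $(\int_{T_i}z\dif\mu)_i$ lies in the dual unit ball of the span of the $\one_{T_i}$. So the first inequality follows from Lemma \ref{lem:system}. On the span of disjoint functions $u_i\geq0$, a Musielak-Orlicz norm is given by the Young functions $s\mapsto\int\Phi(\tau,su_i(\tau))\dif\mu(\tau)$. So the second inequality follows from Theorem \ref{main}(i).

\emph{Step 2: $\delta(E)\leq\beta$.} Assume $\beta<\infty$. Fix $k\in\N$ and let $Q_k=\Q\cap[0,k]$. Let $A\subseteq B_E$ and $B\subseteq B_{E'}$ be finite non-empty sets of simple functions with values in $Q_k$, and let $T_1,\dots,T_n$ be the partition they generate. Consider the linear program \eqref{eq:LP} with $\mu(T_i)st$ in place of $st$. Its maximum is at most $\beta$.

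From a dual solution we define functions $F_s,G_t$ on $T$, for $s,t\in Q_k$, as follows. On $T_i$ let $F_s=\min(k^2,f_i(s)/\mu(T_i))$ if $s\in A_i$, and $F_s=k^2$ otherwise. Define $G_t$ in the same way from $g_i$. Then $a,b\geq0$ and
\begin{equation}\label{eq:dual2}
\begin{gathered}
a+b\leq\beta,\qquad st\leq F_s+G_t\ \text{ a.e.},\\
\int F_{x(\tau)}(\tau)\dif\mu(\tau)\leq a,\qquad\int G_{y(\tau)}(\tau)\dif\mu(\tau)\leq b
\end{gathered}
\end{equation}
for all $s,t\in Q_k$, $x\in A$ and $y\in B$. These conditions are weak$^*$ closed, and $0\leq F_s,G_t\leq k^2$. By compactness, there is a single solution $(a^k,b^k,F^k,G^k)$ for all $Q_k$-valued simple functions $x\in B_E$ and $y\in B_{E'}$. Put $F^k_s=G^k_s=0$ for rational $s>k$.

Pass to a subsequence along which $a^k\to a$ and $b^k\to b$. We apply Lemma \ref{lem:DS} on a disjoint union of countably many copies of $T$. It gives convex combinations of the tails, with the same coefficients for all $s$ and $t$, which converge almost everywhere to functions $F_s,G_t:T\to[0,\infty]$. Each condition in \eqref{eq:dual2} is linear and holds for all large $k$. By Fatou's lemma, the limits satisfy \eqref{eq:dual2} for all $s,t\in\Q_+$ and all $\Q_+$-valued simple functions $x\in B_E$, $y\in B_{E'}$.

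Define
\[
N(\tau,s)=\sup_{t\in\Q_+}\big(st-G_t(\tau)\big)_+.
\]
This function is measurable in $\tau$. In $s$ it is convex, non-decreasing, left-continuous and zero at $0$. Moreover, $N(\cdot,s)\leq F_s$ a.e.\ for $s\in\Q_+$. Every non-negative measurable function is an increasing limit of $\Q_+$-valued simple functions. Hence, by monotone convergence and $E''=E$,
\[
\int N(\tau,|x(\tau)|)\dif\mu(\tau)\leq a\quad(x\in B_E),\qquad\|x\|\leq b+\int N(\tau,|x(\tau)|)\dif\mu(\tau),
\]
the latter for all measurable $x$. The first estimate, applied to a small constant, shows that $N(\tau,\cdot)$ is finite near $0$ for almost every $\tau$. The second, applied to large multiples of indicators, shows that $N(\tau,\cdot)$ vanishes identically only on a null set. So for $\varepsilon>0$ the function $\Phi=N/(a+\varepsilon)$ defines a Musielak-Orlicz norm, and $\|x\|_\Phi\leq\|x\|\leq(\beta+\varepsilon)\|x\|_\Phi$.

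\emph{Step 3: $\beta\leq4\rho_\infty(E)\rho_\infty(E')$.} Fix a system as in \eqref{eq:beta}, and let $D>\rho_\infty(E)$ and $D'>\rho_\infty(E')$. Put $W=\sum_iZ^i\one_{T_i}$ and $W'=\sum_iV^i\one_{T_i}$.

Let $\mathcal P$ be a partition which refines $T_1,\dots,T_n$, and let $E_{\mathcal P}$ be the span of its indicators. As in Proposition \ref{prop:dual}, we apply Lemma \ref{lem:R} to the functionals which the $Z^i$ induce on $E_{\mathcal P}$. This time $I_i$ consists of the cells contained in $T_i$. We get a function $R$ on $T$, depending on $(Z^1,\dots,Z^n)$, such that
\begin{equation}\label{eq:R}
\begin{gathered}
1\leq R\leq n,\qquad\E(R\,|\,Z^i)\leq2\ \text{ on }T_i,\\
\int\frac{xW}R\dif\mu\leq D\|x\|\quad(0\leq x\in E_{\mathcal P}).
\end{gathered}
\end{equation}
Since $(Z^1,\dots,Z^n)$ takes finitely many values, $R$ is an element of a finite power of $L_2(\mu)$. The set of all elements satisfying \eqref{eq:R} is bounded, closed and convex, and hence weakly compact. It decreases when $\mathcal P$ is refined. So one $R$ works for all $\mathcal P$, which means $\|W/R\|_{E'}\leq D$.

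Exchanging $E$ and $E'$, we get a function $R'$, depending on $(V^1,\dots,V^n)$, with $1\leq R'\leq n$, $\E(R'\,|\,V^i)\leq2$ on $T_i$ and $\|W'/R'\|\leq D'$. The conditional Jensen inequality gives, as in Proposition \ref{prop:dual},
\[
DD'\geq\E\int\frac{WW'}{RR'}\dif\mu\geq\frac14\sum_{i=1}^n\E\int_{T_i}V^iZ^i\dif\mu.
\]

The three steps prove all the stated inequalities except the lower estimate by $\rho_\infty$. For this one, Theorem \ref{main}(iii) gives $\rho_\infty(E)\lesssim\gamma(E)\leq2\delta(E)$ and
\[
\rho_\infty(E')\lesssim\gamma(E')\leq2\delta(E')\leq2\beta(E')=2\beta(E)\leq4\delta(E).\qedhere
\]
\end{proof}

Theorem \ref{main}(ii) also passes to infinite sequences. We record the case $p=2$.

\begin{cor}
Let $(e_i)$ be a $1$-unconditional basis of a Banach space, and let $E_n$ be the span of $e_1,\dots,e_n$. Then $(e_i)$ is equivalent to a sequence of independent symmetric random variables in $L_1$ if and only if the space has cotype $2$ and $\sup_n\gamma(E_n)<\infty$.
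\end{cor}

\begin{proof}
The conditions are necessary by \eqref{eq:necessary}, Khintchine's inequality and the fact that $L_1$ has cotype $2$.

For the converse, we renorm the space to be $2$-concave. Formula \eqref{eq:G} with $q=2$ then defines a norm on the finitely supported sequences, and by Lemma \ref{lem:G} its finite sections have uniformly bounded $\gamma$. The compactness argument in Proposition \ref{prop:rep} involves only finitely many vectors at a time, so it applies to this norm. In its last step we use $\eta_is$ in place of $\eta s$, with $\eta_i$ decreasing sufficiently fast. This gives one sequence $(M_i)_{i=1}^\infty$ which works for all $n$. We repeat the proof of Proposition \ref{prop:generate} with $2^{-i}$ in place of $1/n$ in the $i$-th coordinate, and multiply the resulting $X_i$ by independent random signs. Khintchine's inequality completes the proof.
\end{proof}

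\section{Appendix}

The following discretization of quasi-concave functions is a standard device in interpolation theory (see \cite{BK}). We include the proof of the form used above.

\begin{lemma}\label{lem:discrete}
Let $0<\varepsilon\leq1$, and let $\varphi:[\varepsilon,1]\to(0,\infty)$ be continuous and non-decreasing with $\varphi(t)/t$ non-increasing. Then there is a finite set $S\subseteq[\varepsilon,1]$ such that, for all $t\in[\varepsilon,1]$,
\[
\tfrac12\varphi(t)\leq\max_{s\in S}\varphi(s)\min(1,t/s)\leq\sum_{s\in S}\varphi(s)\min(1,t/s)\leq5\varphi(t).
\]
\end{lemma}

\begin{proof}
Let $s_0=\varepsilon$. As long as it exists, let $s_{k+1}$ be the least $s\in[s_k,1]$ with
\begin{equation}\label{eq:disc}
\varphi(s)\geq2\varphi(s_k)\qquad\text{and}\qquad\frac{\varphi(s)}s\leq\frac{\varphi(s_k)}{2s_k}.
\end{equation}
Since $\varphi$ is bounded, the process stops at some $s_K$. Put $S=\{s_0,\dots,s_K\}\cup\{1\}$.

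By \eqref{eq:disc}, the terms with $s_k\leq t$ and those with $s_k>t$ are each dominated by a geometric series with sum $2\varphi(t)$. The point $1$ contributes $t\varphi(1)\leq\varphi(t)$. This gives the upper estimate.

For the lower estimate we may assume $t<1$. Let $k$ be the largest index with $s_k\leq t$. If $\varphi(t)\leq2\varphi(s_k)$, we use the point $s_k$. Otherwise, let $s=s_{k+1}$ if $k<K$, and $s=1$ if $k=K$. On $[t,s)$ the first condition in \eqref{eq:disc} holds, so the second one fails. By continuity,
\[
\frac{\varphi(s)}s\geq\frac{\varphi(s_k)}{2s_k}\geq\frac{\varphi(t)}{2t},
\]
and we use the point $s$.
\end{proof}

\end{document}
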